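\documentclass[12pt]{amsproc}

\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\title[Modulus of via walks]{Modulus of walks through two via vertices is as hard as linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $p$-modulus of the walks that join two vertices of a weighted graph and visit prescribed via vertices in a given order. With one via vertex this modulus is still a capacity. We show that with two, for each fixed rational $1<p<\infty$, computing it to high accuracy is as hard as solving linear programs with bounded variables, by a reduction that takes nearly linear time. The same holds for undirected two-commodity flow with weighted quadratic costs. We also construct weighted graphs on which the $2$-modulus, as a function of the weight of one edge, has exponentially many breakpoints.
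\end{abstract}

\maketitle

\section{Introduction}

Duffin \cite{duffin} observed that the extremal length between two nodes of a network is their effective resistance. Albin, Darabi Sahneh, Goering and Poggi-Corradini \cite{adgp} built on this to define the modulus of an arbitrary family of walks. For a connecting family they identify modulus with a capacity, so that it can be read off from the Laplacian \cite[Section 6]{adgp}. For other families they give an algorithm that alternates between finding a shortest walk and solving a convex program. Their example of a family that is not connecting consists of the \emph{via walks}, which must pass through a given vertex on their way \cite[Section 9.2.3]{adgp}. A shortest via walk is a concatenation of shortest paths, however many via vertices are prescribed. So one may hope that the Laplacian formula, or at least the fast algorithms that go with it, extends to all via families.

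This paper shows that the extension stops at one via vertex. We work on weighted graphs, as in \cite{abppw,ap}, with single vertices as endpoints and with the via vertices visited in a given order. For one via vertex there is still a capacity formula. For two via vertices and any fixed rational $1<p<\infty$, we encode a system of linear inequalities with bounded variables as a modulus problem of nearly the same size (Theorem \ref{thm:main}). Consequently, an algorithm for this modulus whose running time is polylogarithmic in the weights and in the inverse tolerance would solve sparse linear programs essentially as fast. For $p=2$ there is also a reduction in the opposite direction. The same construction gives an unconditional obstruction to a closed formula. With at most one via vertex, the $2$-modulus is a linear fractional function of each edge weight. With two, it can have exponentially many breakpoints (Theorem \ref{thm:pieces}). Both theorems use weights of very different sizes.

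The dual of via modulus is a multicommodity flow problem, and the closest earlier results are stated in that language. Itai \cite{itai} reduced linear programming to \emph{directed} two-commodity flow, and Ding, Kyng and Zhang \cite{dkz} made the reduction run in nearly linear time. For two commodities in an \emph{undirected} graph the known results point the other way. Minimizing the largest congestion reduces to ordinary maximum flow \cite{hu,rw}. Chen and Ye \cite{cy} minimize $\sum_e\omega(e)(|f_1(e)|^\alpha+|f_2(e)|^\alpha)^{q}$ to high accuracy in almost linear time, for fixed $1<\alpha\le 2\le q$. We show that at $\alpha=1$, where the cost depends on the total traffic, the problem is as hard as linear programming for every fixed rational $1<q<\infty$ (Corollary \ref{cor:flow}). An earlier sign of difficulty is Karzanov's result that minimum-cost two-commodity flows can have unbounded denominators, see \cite{karzanov}.

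Several ingredients are borrowed. Breaking a linear program into three-term constraints is standard \cite{itai,dkz}. Kyng and Zhang \cite{kz} encoded linear equations using differences of two potentials $u$, $v$ and of $u-v$. What is new here is that a modulus problem can be made to enforce such relations, as inequalities, although it has no directions, no capacities, and no edges reserved for one commodity. Exponentially many breakpoints were known for flows with piecewise quadratic costs and varying demand \cite{kw}. Our example uses the sawtooth description of a parabola \cite{yarotsky,bhh}.

\section{Notations and Definitions}

Throughout, $G=(V,E)$ is a finite, simple, connected, undirected graph with {\sf weights} $\sigma:E\to(0,\infty)$. A {\sf density} is a function $\rho:E\to[0,\infty)$. We write $\ell_\rho(\ga)$ for the sum of $\rho$ over the hops of a walk $\ga$, and $d_\rho(x,y)$ for the least $\rho$-length of a walk from $x$ to $y$. A potential $u:V\to\R$ gives the density $\rho_u(\{x,y\})\defeq|u(x)-u(y)|$. If $u=d_\rho(a,\cdot)$ for some vertex $a$, then $\rho_u\le\rho$.

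For a family of walks $\Ga$, let $L_\rho(\Ga)\defeq\inf_{\ga\in\Ga}\ell_\rho(\ga)$. The density $\rho$ is {\sf admissible} if $L_\rho(\Ga)\ge1$. For $1\le p<\infty$, the {\sf energy} of $\rho$ is $\cE_{p,\sigma}(\rho)\defeq\sum_e\sigma(e)\rho(e)^p$, and the {\sf modulus} of $\Ga$ is the least energy of an admissible density. Equivalently,
\begin{equation}\label{eq:mod}
\Mod_{p,\sigma}(\Ga)=\min_{\rho:\,L_\rho(\Ga)>0}\frac{\cE_{p,\sigma}(\rho)}{L_\rho(\Ga)^p}.
\end{equation}
An admissible density of least energy is {\sf extremal}. When $p>1$ we put $q\defeq p/(p-1)$, so that $(p-1)(q-1)=1$. Also $[t]_+\defeq\max\{t,0\}$.

\begin{definition}
Let $a_0,\dots,a_n$ be distinct vertices, called {\sf terminals}. The {\sf via family} $\Ga(a_0,\dots,a_n)$ consists of the concatenations $\ga_1\cdots\ga_n$ in which $\ga_i$ is a walk from $a_{i-1}$ to $a_i$. Its {\sf via vertices} are $a_1,\dots,a_{n-1}$.
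\end{definition}

For such a family,
\begin{equation}\label{eq:legs}
L_\rho(\Ga)=\sum_{i=1}^n d_\rho(a_{i-1},a_i).
\end{equation}
We will use the following form of the duality for modulus, compare \cite{ap}.

\begin{lemma}\label{lem:dual}
Let $\Ga=\Ga(a_0,\dots,a_n)$, $1<p<\infty$ and $T>0$. Then
\begin{equation}\label{eq:legendre}
\max_\rho\Bigl(T L_\rho(\Ga)-\frac1p\cE_{p,\sigma}(\rho)\Bigr)=\frac{T^q}{q}\Mod_{p,\sigma}(\Ga)^{1-q}.
\end{equation}
Moreover,
\begin{equation}\label{eq:flows}
\Mod_{p,\sigma}(\Ga)^{1-q}=\min\sum_{e\in E}\sigma(e)^{1-q}\bigl(|f_1(e)|+\dots+|f_n(e)|\bigr)^q,
\end{equation}
where $f_i$ ranges over the unit flows from $a_{i-1}$ to $a_i$.
\end{lemma}

\begin{proof}
The least energy of a density with $L_\rho(\Ga)=\lambda$ is $\lambda^p\Mod_{p,\sigma}(\Ga)$. Maximizing over $\lambda\ge0$ gives \eqref{eq:legendre}. Next, $d_\rho(a_{i-1},a_i)$ is the minimum of $\sum_e\rho(e)|f_i(e)|$ over unit flows. Here and in \eqref{eq:flows} we may cancel cycles, and so restrict to the compact convex set where $|f_i|\le1$. Substitute this in \eqref{eq:legendre}, exchange the maximum and the minimum by the minimax theorem, and maximize over each $\rho(e)$ separately.
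\end{proof}

The lemma and its proof apply to any finite list of pairs of distinct vertices, if $L_\rho$ is the sum of their distances and \eqref{eq:mod} is taken as the definition of modulus.

\section{Via modulus and capacity}\label{sec:easy}

We begin with the cases that remain tractable. These facts are elementary or classical, and they mark the limits of the lower bounds that follow. Let $R(x,y)$ be the effective resistance for the conductances $\sigma$.

\begin{proposition}[One via vertex]\label{prop:one}
Let $\Ga=\Ga(a_0,a_1,a_2)$. Then
\[
\Mod_{p,\sigma}(\Ga)=\min\{\cE_{p,\sigma}(\rho_u): u(a_0)+u(a_2)-2u(a_1)=1\}.
\]
In particular, $\Mod_{2,\sigma}(\Ga)^{-1}=2R(a_0,a_1)+2R(a_1,a_2)-R(a_0,a_2)$.
\end{proposition}

\begin{proof}
If $u$ satisfies the constraint, then $\rho_u$ is admissible by \eqref{eq:legs}. If $\rho$ is admissible, then $u=d_\rho(a_1,\cdot)/L_\rho(\Ga)$ satisfies the constraint and $\rho_u\le\rho$. For $p=2$ the minimum is $1/(\chi^\top\Delta^+\chi)$, where $\Delta^+$ is the pseudoinverse of the weighted Laplacian and $\chi=(\one_{a_0}-\one_{a_1})+(\one_{a_2}-\one_{a_1})$. Now apply the parallelogram law.
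\end{proof}

The dual of this capacity problem involves a single flow, of divergence $\chi$. For fixed $p>1$ and polynomially bounded integer weights, the convex flow algorithm of \cite[Section 10]{ckl} therefore computes it to inverse polynomial accuracy in time $|E|^{1+o(1)}$.

With two via vertices, the extreme exponents are also easy. The $\infty$-modulus is a shortest-walk problem \cite{abppw}. For $p=1$ we have a version of the two-commodity cut theorem \cite{hu,rw}, see \cite[Chapter 71]{schrijver}. Given $S\subset V$, let $\partial S$ be its edge boundary and let $\sep(S)$ count the indices $i\in\{1,2,3\}$ for which $S$ contains exactly one of $a_{i-1},a_i$.

\begin{proposition}[The case $p=1$]\label{prop:cut}
Let $\Ga=\Ga(a_0,a_1,a_2,a_3)$, and allow $\sigma\ge0$. Then
\[
\Mod_{1,\sigma}(\Ga)=\min_{S:\,\sep(S)>0}\frac{\sigma(\partial S)}{\sep(S)}.
\]
Hence it is determined by seven minimum cuts, one for each partition of the terminals into two nonempty parts.
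\end{proposition}

\begin{proof}
Call the right side $\lambda$. The densities $\one_{\partial S}/\sep(S)$ are admissible, so the modulus is at most $\lambda$. Integrating over the level sets of a potential $f$ gives
\[
\cE_{1,\sigma}(\rho_f)\ge\lambda\sum_{i=1}^3|f(a_i)-f(a_{i-1})|.
\]
Given an admissible $\rho$, let $u=d_\rho(a_1,\cdot)$ and $v=d_\rho(a_3,\cdot)$. Apply the inequality to $f=(u+v)/2$ and to $f=(u-v)/2$ and add, using $|s+t|+|s-t|=2\max\{|s|,|t|\}$. The left side is at most $\cE_{1,\sigma}(\rho)$. The right side is $\lambda L_\rho(\Ga)$, because each pair $\{a_{i-1},a_i\}$ contains $a_1$ or $a_3$.
\end{proof}

\begin{remark}\label{rem:check}
Let $p>1$. By convexity, an admissible $\rho$ is extremal exactly when $\sum_e\sigma\rho^{p-1}(\rho'-\rho)\ge0$ for every admissible $\rho'$. This says that $\Mod_{1,\sigma\rho^{p-1}}(\Ga)=\cE_{p,\sigma}(\rho)$. So with two via vertices, seven minimum cuts decide whether a proposed admissible density is extremal. The difficulty lies in finding one.
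\end{remark}

\section{Lower bounds for two via vertices}

By a {\sf linear system of size $(N,U)$} we mean a system $A\xi\le b$ in $n$ unknowns, where $A$ has $N$ nonzero entries and no zero row or column, and the entries of $A$ and $b$ are integers of absolute value at most $U\ge2$. A {\sf solution} is a point $\xi\in[0,1]^n$ with $A\xi\le b$. An {\sf $\epsilon$-solution} is a point $\xi\in[0,1]^n$ with $A\xi\le b+\epsilon\one$. We always take $1/\epsilon$ to be a positive integer. Linear programs with bounded variables are brought to this form by rescaling and by binary search on the objective, as in \cite{dkz}.

\begin{theorem}\label{thm:main}
Fix a rational $1<p<\infty$. There is a constant $C=C(p)$ with the following property. Given a linear system of size $(N,U)$ and $\epsilon$, one can construct, in time $N(\log(NU/\epsilon))^{O(1)}$,
\begin{itemize}
\item a graph with $O(N\log(NU))$ edges and integer weights $\sigma\le(NU/\epsilon)^C$,
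\item a via family $\Ga=\Ga(a_0,a_1,a_2,a_3)$, and
\item rational numbers $\kappa>0$ and $\theta\in[(\epsilon/NU)^C,1]$,
\end{itemize}
such that the following hold.
\begin{itemize}
\item[{\rm (i)}] If the system has a solution, then $\Mod_{p,\sigma}(\Ga)\le\kappa$.
\item[{\rm (ii)}] From any density $\rho$ with $L_\rho(\Ga)>0$ and $\cE_{p,\sigma}(\rho)\le(1+\theta)\kappa L_\rho(\Ga)^p$, one obtains an $\epsilon$-solution by two runs of Dijkstra's algorithm and linearly many arithmetic operations. In particular, if there is no $\epsilon$-solution, then $\Mod_{p,\sigma}(\Ga)>(1+\theta)\kappa$.
\end{itemize}
\end{theorem}

For instance, Algorithm 1 of \cite{adgp}, run with tolerance $\theta/2$, returns a density with $\cE_{p,\sigma}(\rho)\le\Mod_{p,\sigma}(\Ga)$ and $L_\rho(\Ga)^p\ge1-\theta/2$. So on these families it finds an $\epsilon$-solution of any solvable system. The theorem also limits every possible replacement for that algorithm.

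\begin{corollary}\label{cor:time}
Fix a rational $1<p<\infty$ and $\nu\ge1$. Suppose that the $p$-modulus of families with two via vertices, on graphs with integer weights at most $B$, can be approximated within a factor $1+\theta$ in time $|E|^\nu(\log(2|E|B/\theta))^{O(1)}$. Then linear systems of size $(N,U)$ that have a solution can be distinguished from those that have no $\epsilon$-solution in time $N^\nu(\log(NU/\epsilon))^{O(1)}$.
\end{corollary}

\begin{corollary}\label{cor:flow}
Fix a rational $1<q<\infty$. The conclusion of Corollary \ref{cor:time} also follows if one can approximate, within the same factor and in the same time, the minimum of
\[
\sum_{e\in E}\omega(e)\bigl(|f_1(e)|+|f_2(e)|\bigr)^q
\]
over unit flows $f_1,f_2$ between two given pairs of vertices of an undirected graph with positive integer costs $\omega\le B$.
\end{corollary}

These three statements are proved in Section \ref{sec:lp}. Our second theorem, proved in Section \ref{sec:pieces}, does not depend on the complexity of linear programming.

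\begin{theorem}\label{thm:pieces}
For every $n\ge1$ there are a weighted graph with $O(n)$ edges, a family $\Ga$ with two via vertices, and an edge $e_*$ with the following property. When the other weights are held fixed, $\Mod_{2,\sigma}(\Ga)$ fails to be a real analytic function of $\sigma(e_*)$ at no fewer than $2^n-1$ points of $(0,\infty)$.

For a family with at most one via vertex, $\Mod_{2,\sigma}(\Ga)$ is always a ratio of two polynomials of degree at most one in the weight of any given edge.
\end{theorem}

\begin{remark}\label{rem:unweighted}
Replace each edge $e$ of integer weight $\sigma(e)$ by $\sigma(e)$ parallel unweighted paths of two hops. The least energy that gives all these paths length at least $\lambda$ is $2^{1-p}\sigma(e)\lambda^p$, so the modulus of a via family is multiplied by $2^{1-p}$. Theorem \ref{thm:main} thus has a version for the unweighted simple graphs of \cite{adgp}, but with $(NU/\epsilon)^{O(1)}$ edges. We do not obtain a reduction of nearly linear size in that setting.
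\end{remark}

\section{Simulating piecewise linear functions}\label{sec:sim}

Both theorems rest on one construction, which turns the minimization of a convex piecewise linear function into a modulus problem.

\begin{definition}
A {\sf three-term function} of the variables $x=(x_i)$, $y=(y_j)$, $z=(z_k)$ is a finite sum
\[
\Phi(x,y,z)=\sum_\tau w_\tau[s_\tau g_\tau]_+,\qquad g_\tau\defeq x_i-y_j-z_k+\beta_\tau .
\]
Each {\sf term} $\tau$ has its own indices $i,j,k$, a {\sf sign} $s_\tau=\pm1$, an {\sf offset} $\beta_\tau\in[-1,1]$ and a coefficient $w_\tau>0$. We assume that every variable occurs in some term and that $W\defeq\sum_\tau w_\tau\ge1$. The {\sf cube} is the set where all variables lie in $[-1,1]$.
\end{definition}

Fix $1<p<\infty$, a three-term function with $m$ terms, and an accuracy $0<\eta\le1$. For $t\ge0$ let
\[
\varphi_p(t)\defeq\frac{t^p}{p}-t+\frac1q,\qquad \varphi_q(t)\defeq\frac{t^q}{q}-t+\frac1p .
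\]
These functions are nonnegative and vanish to second order at $t=1$. So there is an integer $K=K(p)\ge q$ such that
\begin{equation}\label{eq:K}
\varphi_p(t),\ \varphi_q(t)\le K(t-1)^2\qquad\text{for }|t-1|\le\tfrac12 .
\end{equation}
Set
\begin{equation}\label{eq:params}
M\defeq\lceil 9KW/\eta\rceil,\qquad T\defeq MW,\qquad \Lambda\defeq\lceil150KT/\eta\rceil .
\end{equation}

\subsection{The graph}
The vertices are four terminals $a_0,\dots,a_3$, one vertex $X_i$, $Y_j$ or $Z_k$ for each variable, and one vertex $\tau$ for each term. We describe the edges by listing a collection of paths $P$ with masses $\mu(P)$. A term $\tau$ with indices $i,j,k$ contributes the following paths, a mass of $0$ meaning that the path is omitted.
\[
\begin{array}{l|c|c}
\text{path} & \text{mass if } s_\tau=1 & \text{mass if } s_\tau=-1\\ \hline
(a_0,X_i,\tau,a_1) & (M-1)w_\tau & Mw_\tau\\
(a_0,X_i,\tau,Z_k,a_1) & w_\tau & 0\\
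(a_2,Y_j,\tau,a_3) & Mw_\tau & (M-1)w_\tau\\
(a_2,Y_j,\tau,Z_k,a_3) & 0 & w_\tau
\end{array}
\]
We call the path through $Z_k$ the {\sf test path} of $\tau$. There is one more path, the {\sf link} $(a_1,a_2)$, of mass $T$. Thus for each $h\in\{1,2,3\}$ the paths from $a_{h-1}$ to $a_h$ have total mass $T$.

The edges of $G$ are the pairs traversed by these paths. This is a simple connected graph with at most $8m+1$ edges. The {\sf load} $c(e)$ is the total mass of the paths through $e$. Each edge also receives a {\sf rest length} $r(e)$, given in Table \ref{tab:edges}, and we define
\[
\sigma(e)\defeq\frac{c(e)}{r(e)^{p-1}},\qquad H\defeq\sum_{e\in E}c(e)r(e),\qquad\Ga\defeq\Ga(a_0,a_1,a_2,a_3).
\]
Since $H=\sum_P\mu(P)\ell_r(P)$, the table gives
\begin{equation}\label{eq:H}
16\Lambda T\le H\le22\Lambda T .
\end{equation}

\begin{table}[ht]
\[
\begin{array}{c|c|c}
\text{edge} & \text{rest length } r & \text{displacement under \eqref{eq:place}}\\ \hline
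a_0X_i & 4\Lambda & (4\Lambda+x_i-4,\ 0)\\
X_i\tau & 4+\beta_\tau & (4+\beta_\tau,\ y_j)\\
\tau a_1 & 4\Lambda & (4\Lambda-x_i-\beta_\tau,\ -y_j)\\
Z_ka_1 & 3\Lambda & (3\Lambda-z_k,\ -\Lambda)\\ \hline
a_2Y_j & 4\Lambda & (0,\ 4\Lambda+y_j-4)\\
Y_j\tau & 4 & (x_i+\beta_\tau,\ 4)\\
\tau a_3 & 4\Lambda & (-x_i-\beta_\tau,\ 4\Lambda-y_j)\\
Z_ka_3 & 3\Lambda & (-\Lambda-z_k,\ 3\Lambda)\\ \hline
\tau Z_k & \Lambda & (\Lambda+z_k-x_i-\beta_\tau,\ \Lambda-y_j)\\ \hline
a_1a_2 & 5\Lambda & (-4\Lambda,\ -4\Lambda)
\end{array}
\]
\caption{The edges of $G$. The last column is used in the proof of Theorem \ref{thm:sim}(a).}
\label{tab:edges}
\end{table}

The idea is as follows. The edges $X_i\tau$ and $Y_j\tau$ are short and heavily loaded, so it is expensive to change their lengths. The first passes a value of $u=d_\rho(a_0,\cdot)$ to the vertex $\tau$, and the second passes a value of $v=d_\rho(a_2,\cdot)$. The edge $\tau Z_k$ then compares the values of $u-v$ at its ends. All edges other than $X_i\tau$ and $Y_j\tau$ are so long that their energy is almost linear in a bounded change of length.

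\subsection{The deficit}
Define the {\sf deficit} of a density by
\[
D(\rho)\defeq\frac Hq-TL_\rho(\Ga)+\frac1p\cE_{p,\sigma}(\rho).
\]
By Lemma \ref{lem:dual},
\begin{equation}\label{eq:minD}
\min_\rho D(\rho)=\frac1q\Bigl(H-T^q\Mod_{p,\sigma}(\Ga)^{1-q}\Bigr).
\end{equation}

\begin{theorem}\label{thm:sim}
The graph just constructed has the following properties.
\begin{itemize}
\item[{\rm (a)}] For each point $(x,y,z)$ of the cube there is a density $\rho$ such that $D(\rho)\le\Phi(x,y,z)+\eta$.
\item[{\rm (b)}] Given any density $\rho$, let $u=d_\rho(a_0,\cdot)$, $v=d_\rho(a_2,\cdot)$, and
\[
x_i\defeq u(X_i)+4,\qquad y_j\defeq v(Y_j)+4,\qquad z_k\defeq u(Z_k)-v(Z_k).
\]
Then $\Phi(x,y,z)\le D(\rho)+\eta$.
\end{itemize}
\end{theorem}

The proof depends on writing the deficit as a sum of nonnegative terms. The {\sf excess} $\operatorname{ex}_\rho(P)\ge0$ of a path is $\ell_\rho(P)$ minus the $\rho$-distance between its ends.

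\begin{lemma}\label{lem:deficit}
For every density $\rho$,
\begin{equation}\label{eq:deficit}
D(\rho)=\sum_P\mu(P)\operatorname{ex}_\rho(P)+\sum_{e\in E}c(e)r(e)\,\varphi_p\Bigl(\frac{\rho(e)}{r(e)}\Bigr).
\end{equation}
Moreover, for every edge $e$,
\begin{equation}\label{eq:stiff}
|\rho(e)-r(e)|\le Mr(e)\,\varphi_p\Bigl(\frac{\rho(e)}{r(e)}\Bigr)+\frac{Kr(e)}{M}.
\end{equation}
\end{lemma}

\begin{proof}
On each edge, $\sigma\rho^p/p=cr\,\varphi_p(\rho/r)+c\rho-cr/q$. Also $\sum_ec(e)\rho(e)=\sum_P\mu(P)\ell_\rho(P)$. By \eqref{eq:legs}, $TL_\rho(\Ga)$ is the sum over $P$ of $\mu(P)$ times the distance between the ends of $P$. This proves \eqref{eq:deficit}.

For $t\ge0$ and $|\lambda|\le1/2$, Young's inequality $(1+\lambda)t\le t^p/p+(1+\lambda)^q/q$ can be rearranged as
\[
\lambda(t-1)\le\varphi_p(t)+\varphi_q(1+\lambda).
\]
Take $\lambda=\pm1/M$ and $t=\rho(e)/r(e)$, use \eqref{eq:K}, and multiply by $Mr(e)$.
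\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
(a) Place the vertices in the plane as follows:
\begin{equation}\label{eq:place}
\begin{gathered}
a_0=(-4\Lambda,0),\quad a_1=(4\Lambda,0),\quad a_2=(0,-4\Lambda),\quad a_3=(0,4\Lambda),\\
X_i=(x_i-4,0),\quad Y_j=(0,y_j-4),\\
Z_k=(\Lambda+z_k,\Lambda),\quad \tau=(x_i+\beta_\tau,y_j).
\end{gathered}
\end{equation}
The displacement along each edge is listed in Table \ref{tab:edges}. Let $\rho=5\Lambda$ on the link. On every other edge, let $\rho$ be the maximum norm of the displacement. Then $d_\rho$ dominates the maximum-norm distance, so $d_\rho(a_0,a_1)\ge8\Lambda$ and $d_\rho(a_2,a_3)\ge8\Lambda$. A simple path from $a_1$ to $a_2$ other than the link starts with an edge of length at least $3\Lambda-1$ and ends with another of length at least $4\Lambda-5$. Hence the link has excess $0$.

On the first group of edges in the table, $\rho$ equals the first coordinate of the displacement. On the second group it equals the second coordinate. So each path that is neither the link nor a test path has length $8\Lambda$ and excess $0$. On $\tau Z_k$ both coordinates are positive, and the second minus the first is $g_\tau$. Therefore $\rho(\tau Z_k)$ exceeds the first coordinate by $[g_\tau]_+$ and the second by $[-g_\tau]_+$. It follows that the test path of $\tau$ has length $8\Lambda+[s_\tau g_\tau]_+$. Thus the first sum in \eqref{eq:deficit} is at most $\Phi(x,y,z)$.

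In the second sum, $\rho=r$ on the link and on the edges $X_i\tau$ and $Y_j\tau$. On the remaining edges $r\ge\Lambda\ge10$ and $|\rho-r|\le5$, so \eqref{eq:K} gives $r\varphi_p(\rho/r)\le25K/\Lambda$. Each path other than the link has at most three of these edges, so their total load is at most $6T$. The second sum is then at most $150KT/\Lambda\le\eta$.

(b) For an edge $e$ traversed from $\zeta$ to $\zeta'$, put
\[
\alpha_u(e)\defeq\rho(e)-\bigl(u(\zeta')-u(\zeta)\bigr)\ge0,
\]
and define $\alpha_v(e)\ge0$ in the same way. The excess of a path from $a_0$ is the sum of $\alpha_u$ along it. The excess of a path from $a_2$ is the sum of $\alpha_v$.

Fix a term $\tau$, and consider the edges $e=X_i\tau$, $e'=Y_j\tau$, $e''=\tau Z_k$, oriented as written. We have
\begin{align*}
g_\tau&=\bigl(u(X_i)+r(e)-u(\tau)\bigr)-\bigl(v(Y_j)+r(e')-v(\tau)\bigr)\\
&\qquad+\bigl(u(\tau)-u(Z_k)\bigr)-\bigl(v(\tau)-v(Z_k)\bigr)\\
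&=(r-\rho)(e)-(r-\rho)(e')+\bigl(\alpha_u(e)+\alpha_u(e'')\bigr)-\bigl(\alpha_v(e')+\alpha_v(e'')\bigr).
\end{align*}
If $s_\tau=1$, the test path $P_\tau$ starts at $a_0$ and contains $e$ and $e''$. If $s_\tau=-1$, it starts at $a_2$ and contains $e'$ and $e''$. In both cases,
\[
[s_\tau g_\tau]_+\le\operatorname{ex}_\rho(P_\tau)+|\rho(e)-r(e)|+|\rho(e')-r(e')|.
\]
Multiply by $w_\tau=\mu(P_\tau)$ and apply \eqref{eq:stiff}. Since $c(e)=c(e')=Mw_\tau$ and $r(e)+r(e')\le9$, we get
\[
w_\tau[s_\tau g_\tau]_+\le\mu(P_\tau)\operatorname{ex}_\rho(P_\tau)+\sum_{f\in\{e,e'\}}c(f)r(f)\,\varphi_p\Bigl(\frac{\rho(f)}{r(f)}\Bigr)+\frac{9Kw_\tau}{M}.
\]
Different terms involve different summands of \eqref{eq:deficit}, and all summands are nonnegative. Adding over $\tau$ gives $\Phi(x,y,z)\le D(\rho)+9KW/M\le D(\rho)+\eta$.
\end{proof}

\section{Linear programs as modulus problems}\label{sec:lp}

An {\sf elementary inequality} in unknowns $\xi_1,\dots,\xi_n$ has the form
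\[
\pm(\xi_i-\xi_j-\xi_k+\beta)\le0,\qquad|\beta|\le1,\quad i,j,k\in\{0,\dots,n\},
\]
where $\xi_0$ denotes the constant $0$ and indices may repeat. An equation counts as two inequalities. The {\sf lift} of a system of elementary inequalities is obtained by replacing each $\xi_i-\xi_j-\xi_k$ by $x_i-y_j-z_k$ and adding the {\sf copy equations}
\[
x_i-y_i-z_0=0,\qquad x_i-y_0-z_i=0\qquad(0\le i\le n).
\]
The total violation of the lift is a three-term function.

\begin{lemma}\label{lem:lift}
If $\xi$ satisfies an elementary system, then $x=y=z=\xi$ satisfies its lift. Conversely, suppose that $(x,y,z)$ violates each copy equation by at most $\delta$, and let $\xi_i\defeq x_i-x_0$. Then for all $i,j,k$,
\[
|(\xi_i-\xi_j-\xi_k)-(x_i-y_j-z_k)|\le5\delta .
\]
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, subtracting the copy equation with index $0$ from the others shows that $y_j-y_0$ and $z_k-z_0$ are within $2\delta$ of $\xi_j$ and $\xi_k$. The quantity to be estimated is the absolute value of
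\[
(y_j-y_0-\xi_j)+(z_k-z_0-\xi_k)-(x_0-y_0-z_0).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:elementary}
A linear system of size $(N,U)$ can be converted, in nearly linear time, into $O(N\log(NU))$ elementary inequalities with offsets in $\{0,\pm1\}$, so that:
\begin{itemize}
\item[{\rm (i)}] every solution extends to a point with coordinates in $[-1,1]$ that satisfies them all;
\item[{\rm (ii)}] if a point violates each of them by at most $\delta$, then its original coordinates, truncated to $[0,1]$, satisfy $A\xi\le b+(NU)^{O(1)}\delta\one$.
\end{itemize}
\end{lemma}

\begin{proof}
Impose $0\le\xi_j\le1$ for $j\le n$, and add an unknown $\xi_{n+1}=1$. Each row now reads $\sum_{j\le n+1}\hat A_{ij}\xi_j\le0$, where $\hat A=(A,-b)$. Let $h$ be the least integer with $2^h\ge(N+1)U$. Put $\xi_{j,0}=\xi_j$, and introduce unknowns $\xi_{j,l}$ with $\xi_{j,l-1}=\xi_{j,l}+\xi_{j,l}$ for $1\le l\le h$. They represent $2^{-l}\xi_j$.

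Expanding the entries of $\hat A$ in binary writes $2^{-h}\sum_j\hat A_{ij}\xi_j$ as a signed sum of the $\xi_{j,l}$. Introduce an unknown for each partial sum, starting from $\xi_0$, and tie it to the previous one by an elementary equation. Finally, require the last partial sum to be at most $0$. Each nonzero entry of $\hat A$ accounts for at most $h+1$ summands, and there are at most $N$ rows and $N+1$ columns. So the size is as claimed. At a solution the partial sums lie in $[-1,1]$ by the choice of $h$, which proves (i).

For (ii), let $\bar\xi_j$ be the truncated coordinates, with $\bar\xi_{n+1}=1$. Then $|\bar\xi_j-\xi_j|\le\delta$. Induction on $l$ gives $|\xi_{j,l}-2^{-l}\xi_j|\le\delta$. Each summand of a row thus contributes an error of at most $2\delta$, and its addition contributes another $\delta$. Hence
\[
\sum_j\hat A_{ij}\bar\xi_j\le2^h\bigl(3(N+1)(h+1)+1\bigr)\delta.\qedhere
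\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Phi$ be the total violation of the lift of the system in Lemma \ref{lem:elementary}. It has $m=O(N\log(NU))$ terms, all with $w_\tau=1$. If the linear system has a solution, then $\Phi$ vanishes at a point of the cube. Let $\eta\defeq\epsilon/(NU)^{C_1}$. A point with $\Phi\le3\eta$ gives, by Lemma \ref{lem:lift}, a point that violates each elementary inequality by at most $18\eta$. For a large enough absolute integer $C_1$, Lemma \ref{lem:elementary} turns it into an $\epsilon$-solution.

Build the graph of Section \ref{sec:sim} for $\Phi$ and $\eta$, keeping for now its real weights $\sigma$. Set
\[
\lambda\defeq\frac{H-q\eta}{T},\qquad\kappa_0\defeq T\lambda^{1-p},\qquad\theta\defeq\frac{\eta}{154\Lambda T}.
\]
Here $\lambda$ is rational, and it is positive by \eqref{eq:H} and $\Lambda\ge q$.

Suppose the linear system has a solution. Theorem \ref{thm:sim}(a) gives $\min D\le\eta$. By \eqref{eq:minD},
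\[
T^q\Mod_{p,\sigma}(\Ga)^{1-q}\ge H-q\eta=T\lambda=T^q\kappa_0^{1-q},
\]
and so $\Mod_{p,\sigma}(\Ga)\le\kappa_0$.

Suppose next that $L_\rho(\Ga)>0$ and $\cE_{p,\sigma}(\rho)\le(1+7\theta)\kappa_0L_\rho(\Ga)^p$. Rescale $\rho$ so that $L_\rho(\Ga)=\lambda$. Then $\cE_{p,\sigma}(\rho)\le(1+7\theta)T\lambda$, and by \eqref{eq:H},
\[
D(\rho)\le\frac{H-T\lambda}{q}+\frac{7\theta T\lambda}{p}\le\eta+7\theta H\le2\eta .
\]
Theorem \ref{thm:sim}(b) gives a point with $\Phi\le3\eta$, and hence an $\epsilon$-solution. Only the distances from $a_0$ and from $a_2$ are needed, since they also determine $L_\rho(\Ga)$.

It remains to round the weights. Take an integer $S$ with $S\sigma\ge2/\theta$ on all edges, and integers $\tilde\sigma(e)\in[S\sigma(e),S\sigma(e)+2]$. Then $S\sigma\le\tilde\sigma\le(1+\theta)S\sigma$. Take a rational $\kappa$ between $(1+\theta)S\kappa_0$ and $(1+\theta)^2S\kappa_0$. Since $(1+\theta)^3\le1+7\theta$, the two preceding paragraphs give (i) and (ii) for the weights $\tilde\sigma$. By \eqref{eq:params}, the loads, the rest lengths and $1/\theta$ lie between $1$ and $(NU/\epsilon)^{O(1)}$. So $S$ and $\tilde\sigma$ can be taken of that size too. As $p$ is a fixed rational, each rounding takes polylogarithmic time.
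\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:time} and \ref{cor:flow}]
For the first corollary, approximate the modulus in Theorem \ref{thm:main} within a factor $1+\theta/3$. This distinguishes values at most $\kappa$ from values above $(1+\theta)\kappa$.

For the second, let $p=q/(q-1)$. Omit the link from the construction, and replace $L_\rho(\Ga)$ by $d_\rho(a_0,a_1)+d_\rho(a_2,a_3)$. The bounds \eqref{eq:H}, Lemma \ref{lem:deficit} and Theorem \ref{thm:sim} hold with the same proofs. So the quantity \eqref{eq:mod} is at most $\kappa_0$ if the system has a solution, and exceeds $(1+7\theta)\kappa_0$ if it has no $\epsilon$-solution. By \eqref{eq:flows}, its $(1-q)$th power is the two-commodity minimum for the costs $\omega=\sigma^{1-q}$. The two cases are therefore separated by a factor $(1+7\theta)^{q-1}$. Scale the costs and round them to integers, with a relative error that is a small constant multiple of $\theta$, and conclude as before.
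\end{proof}

\section{An example with exponentially many breakpoints}\label{sec:pieces}

In this section $p=2$. A function is {\sf linear fractional} if it is a ratio of two polynomials of degree at most one. The proof of Theorem \ref{thm:pieces} uses two lemmas. The first describes the analytic pieces of modulus. The second is a known small linear program whose value has many corners \cite{yarotsky,bhh}.

\begin{lemma}\label{lem:fractional}
Let $\Ga$ be a via family and $e_*$ an edge. Let $F(\lambda)$ be $\Mod_{2,\sigma}(\Ga)$ when $\sigma(e_*)=\lambda$ and the other weights are fixed. Then $F$ is linear fractional on each compact interval at all of whose points it is real analytic. If $\Ga$ has at most one via vertex, then $F$ is linear fractional on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $Q$ be a nonnegative quadratic form, $l$ a linear form, and $\mathcal A$ an affine subspace. We claim that $\min_{\mathcal A}(Q+\lambda l^2)$ is linear fractional in $\lambda>0$. This is clear if $l$ is constant on $\mathcal A$. Otherwise, the minimum of $Q$ on $\mathcal A\cap\{l=t\}$ is a polynomial $c_2t^2-2c_1t+c_0$ with $c_2\ge0$, and the function in question is $c_0-c_1^2/(c_2+\lambda)$.

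With at most one via vertex, $F$ has this form, by Proposition \ref{prop:one} or by the capacity formula for connecting families. In general the admissible densities form a polyhedron, since only concatenations of simple paths matter. The extremal density lies in the relative interior of a face, so it minimizes the energy on the affine hull of that face. Thus at each $\lambda$, $F$ agrees with one of finitely many linear fractional functions. On a nondegenerate compact interval, one of them agrees with $F$ at infinitely many points. If $F$ is analytic there, the two coincide.
\end{proof}

\begin{lemma}\label{lem:saw}
For $0\le t\le1$, let $G_n(t)$ be the maximum of $\sum_{l=0}^n4^{-l}\zeta_l$ subject to
\begin{equation}\label{eq:saw}
0\le\zeta_0\le t,\qquad0\le\zeta_l\le2\min\{\zeta_{l-1},1-\zeta_{l-1}\}\quad(1\le l\le n).
\end{equation}
Then $G_n$ is the piecewise linear interpolant of $2t-t^2$ at the multiples of $2^{-n}$.
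\end{lemma}

\begin{proof}
We have $G_0(t)=t$. For $n\ge1$, $G_n(t)$ is the maximum over $0\le\zeta\le t$ of
\[
\zeta+\tfrac14G_{n-1}\bigl(2\min\{\zeta,1-\zeta\}\bigr).
\]
By induction, this expression is linear between consecutive multiples of $2^{-n}$, and at those multiples it equals $\zeta+\zeta(1-\zeta)=2\zeta-\zeta^2$. It is therefore increasing on $[0,1]$, and the maximum is at $\zeta=t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pieces}]
The second statement is contained in Lemma \ref{lem:fractional}. For the first, introduce unknowns $\zeta_l'$ with $\zeta_l+\zeta_l'=1$. Then \eqref{eq:saw} becomes a system of $O(n)$ elementary inequalities whose solutions have all coordinates in $[0,1]$. The parameter $t$ appears in just one of them, $\zeta_0-t\le0$, as the offset $-t$. Let $V_t$ be the total violation of the lifted system. Let $\Psi$ be $\sum_l4^{-l}[\xi_0-\zeta_l-\xi_0+1]_+$, written in the lifted variables. By Lemma \ref{lem:lift} with $\delta=0$, the minimum of $\Psi$ on $\{V_t=0\}$ is
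\[
\psi(t)\defeq\sum_{l=0}^n4^{-l}-G_n(t),
\]
and it is attained in the cube.

Hoffman's theorem \cite{hoffman} states that the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times its total violation. The constant does not depend on the right-hand sides. As $\Psi$ is Lipschitz, there is consequently a number $w_*>0$ such that, for every $t\in[0,1]$, the three-term function $\Phi_t\defeq\Psi+w_*V_t$ has global minimum $\psi(t)$. This minimum is attained in the cube.

Put $h\defeq2^{-n}$, and apply the construction of Section \ref{sec:sim} to $\Phi_t$ with $\eta\defeq h^2/25$. The graph has $O(n)$ edges. The graph, its loads and the parameters \eqref{eq:params} do not depend on $t$. Only one rest length does, namely $r(e_*)=4-t$ for the edge $e_*=X_i\tau$ of the term containing $t$. So $H$ is affine in $t$, and the only weight that varies is
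\[
\sigma(e_*)=\frac{Mw_*}{4-t}.
\]
By Theorem \ref{thm:sim} and \eqref{eq:minD}, the continuous function
\[
f(t)\defeq\frac12\Bigl(H-\frac{T^2}{\Mod_{2,\sigma}(\Ga)}\Bigr)
\]
satisfies $|f(t)-\psi(t)|\le\eta$ on $[0,1]$.

For $1\le j<2^n$, consider the disjoint intervals $I_j\defeq[jh-h/3,\,jh+h/3]$. Write $t=jh+hs/3$ with $|s|\le1$. The slope of $\psi$ jumps by $2h$ at $jh$, so on $I_j$ we have $\psi(t)=l_j(t)+h^2|s|/3$ with $l_j$ affine. Compare this with the quadratic polynomial
\[
\pi(t)\defeq l_j(t)+\frac{h^2}{3}\Bigl(s^2+\frac18\Bigr).
\]
At $s=-1,-\frac12,0,\frac12,1$ the difference $\psi-\pi$ is alternately $-h^2/24$ and $h^2/24$. Since $\eta<h^2/24$, the function $f-\pi$ has at least four zeros in $I_j$ and does not vanish identically.

Suppose the modulus were analytic in $\sigma(e_*)$ at all the values corresponding to $I_j$. By Lemma \ref{lem:fractional}, its reciprocal would be linear fractional in $t$ on $I_j$. Then $f-\pi$ would be a polynomial of degree at most three divided by one of degree at most one, a contradiction. So each of the $2^n-1$ intervals contributes a point of non-analyticity.
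\end{proof}

The same linear program shows that, for $p=2$, the lower bound of Theorem \ref{thm:main} has a converse. This is in the spirit of the polyhedral approximations in \cite{bn}.

\begin{proposition}\label{prop:converse}
Let $\Ga$ have two via vertices, let $1\le\sigma\le B$, and let $0<\theta<1$. There is an explicit linear program with $O(|E|\log(|E|B/\theta))$ nonzero coefficients whose value lies between $\Mod_{2,\sigma}(\Ga)$ and $(1+\theta)\Mod_{2,\sigma}(\Ga)$.
\end{proposition}

\begin{proof}
A density is admissible exactly when there are potentials $u_1,u_2,u_3$ with $\rho_{u_i}\le\rho$ and $\sum_i(u_i(a_i)-u_i(a_{i-1}))\ge1$. We may also impose $\rho\le1$, since truncation at $1$ preserves admissibility. For each edge, add a copy of \eqref{eq:saw} with $t=\rho(e)$, and minimize
\[
\sum_e\sigma(e)\Bigl(2\rho(e)-\sum_{l=0}^n4^{-l}\zeta_l(e)\Bigr).
\]
By Lemma \ref{lem:saw}, $t^2\le2t-G_n(t)\le t^2+4^{-n}$. So the value exceeds the modulus by an amount between $0$ and $4^{-n}|E|B$. An admissible density has $3\sum_e\rho(e)\ge1$, so the modulus is at least $1/(9|E|)$. It suffices to take $4^n\ge9|E|^2B/\theta$.
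\end{proof}

\section{Conclusion}

The capacity formula for connecting families survives one via vertex. With two ordered via vertices on a weighted graph, shortest walks are still found by Dijkstra's algorithm, and extremality can still be checked by minimum cuts. Yet for rational $1<p<\infty$, computing the modulus to high accuracy is as hard as linear programming, and the $2$-modulus can pass through exponentially many different formulas as one weight varies.

Our graphs need widely separated weights, and they are far from planar. We do not know whether the modulus with two via vertices can be computed in almost linear time on unweighted graphs or on planar graphs. The construction also uses the prescribed order of the visits, so it leaves open the family of walks that may visit the two via vertices in either order.

\end{document}
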